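# The worst-case width of augmented regular expressions for pattern languages, and the mirror symmetry of their parses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Alquézar and Sanfeliu showed that every pattern language is described by an Augmented Regular Expression (ARE) of size exponential in the number $m$ of alphabet symbols. In this paper, a pattern of length $n$ is translated into an ARE of size $O(nm)$ with at most $nm$ letter occurrences. It is also proved that $(1-O(1/\log n))\,nm$ letter occurrences are necessary in the worst case, uniformly for $m\ge2$. The lower bound comes from a symmetry: the constraints cannot distinguish a parse from its mirror, in which the cycles of every star are reversed. When cycles may match the empty string, this symmetry and recursive enumerability characterize the ARE languages exactly. Throughout, the test of "strict instance equality" in the original definition is read as equality of the recorded lists of values.

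*Keywords:* Augmented regular expressions; Pattern languages; Descriptional complexity; Separable permutations; Counter machines

## 1. INTRODUCTION

Syntactic pattern recognition needs compact descriptions of strings whose distant parts depend on each other. Pattern languages [1] express one such dependence, the repetition of substrings. The Augmented Regular Expressions of Alquézar and Sanfeliu [2, 3] express another, by placing linear constraints on the numbers of cycles of the stars of a regular expression (RE). Theorem 3.2 of [2] connects the two: every pattern language is described by an ARE. Its proof spends $2^m-1$ stars on each occurrence of a variable over an alphabet of $m$ symbols. Its authors attributed this cost to the nature of the constraints and suggested extending the formalism to avoid it.

In this paper, both parts of that theorem, the size and the class of languages covered, are improved. Let the *width* of an expression be its number of letter occurrences. The largest width needed by a pattern of length at most $n$ is shown to be $(1-O(1/\log n))\,nm$, uniformly for $m\ge 2$. The construction is short, and most of the work lies in the lower bound. Next, for AREs whose cycles may match the empty string, the describable languages are determined exactly. They include all pattern languages whose substitutions are restricted by a recursively enumerable (r.e.) relation closed under reversal.

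Parses and their mirrors are introduced in Section 2. AREs are defined in Section 3, where two points left informal in [2] are fixed. The bounds for pattern languages are proved in Section 4, and the characterization in Section 5. Limitations and related work are discussed in Section 6.

## 2. PARSES OF REGULAR EXPRESSIONS

### 2.1. Definitions

REs over $\Sigma=\{a_1,\dots,a_m\}$ are built from $\emptyset$, the empty string $\lambda$ and the letters by union, concatenation and star. Different occurrences of a subexpression are regarded as different subexpressions.

**Definition 2.1.** A *parse* by an RE $R$ is a finite ordered tree labelled by subexpressions, with root label $R$, such that:

- a node labelled $PQ$ has two children, labelled $P$ and $Q$;
- a node labelled $P+Q$ has one child, labelled $P$ or $Q$;
- a node labelled $P^*$ has zero or more children labelled $P$, called its *cycles*;
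- letters and $\lambda$ label leaves, and $\emptyset$ labels no node.

The *yield* of a parse is the string formed by its letters.

**Definition 2.2.** The *mirror* $\bar\tau$ of a parse $\tau$ is obtained by reversing the order of the cycles at every star node. Concatenations keep their order. An RE *reflects* a language $L$ if every $w\in L$ has a parse whose mirror also yields a string of $L$.

For example, the parse of $aabc$ by $(a^*b+c)^*$ has the cycles $aab$ and $c$, so its mirror yields $caab$.

**Lemma 2.1.** *The nodes with a given label appear in opposite orders in $\tau$ and $\bar\tau$.*

*Proof.* Of two such nodes, neither is an ancestor of the other. Their deepest common ancestor is not a union node, which has one child. It is not a concatenation node, whose two subtrees have disjoint sets of labels. Hence they lie in different cycles of a star node. □

### 2.2. The permutation induced by the mirror

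A bijection between finite linearly ordered sets is *separable* [4] if the elements of its domain are the leaves of a binary tree in which the leaves below each node form an interval whose image is an interval. Restrictions of separable bijections are separable. A separable permutation of $[n]=\{1,\dots,n\}$ is determined by the shape of the tree and one bit per inner node, so there are at most $4^n2^n=8^n$ of them.

Let $\tau$ and $\bar\tau$ yield $w$ and $w'$. Let $\pi$ send each position of $w$ to the position of the same leaf in $w'$.

**Lemma 2.2.** *(a) The map $\pi$ is separable.*

*(b) If $\pi$ is increasing on a set of $t$ positions carrying the letter $a$, then $a$ occurs at least $t$ times in $R$.*

*(c) There is an integer $D\geq 1$, depending only on $R$, such that $\pi$ and $\pi^{-1}$ map each interval onto a union of at most $D$ intervals.*

*Proof.* Call the set of positions below a run of consecutive siblings a *segment*. A segment and its image are intervals. For (a), delete the subtrees with empty yield, contract the nodes with one child, and bracket the children of the other nodes in binary fashion. Part (b) follows from Lemma 2.1.

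For (c), the height of every parse is at most some $H$ depending only on $R$. An interval consists of its two ends and at most $2H$ segments attached to the paths from the root to these ends. Take $D=2H+2$. The same argument applied to $\bar\tau$ handles $\pi^{-1}$. □

## 3. AUGMENTED REGULAR EXPRESSIONS

### 3.1. Star variables and star instances

Each star of $R$ is named by a *star variable*, and $P^v$ denotes $P^*$ with the name $v$. In the *star tree*, the father of $v$ is the nearest star enclosing it, or the root $r$ if there is none. An *instance* of $v$ is a node of the parse labelled by this star. Its *value* is its number of cycles. The root has one instance, whose only cycle is the whole parse.

The structure $SI(v)$ contains one list for each instance of the father of $v$ with positive value, from left to right. The list has one entry per cycle: the value of $v$ in that cycle, or $-1$ if $v$ has no instance there. We put $SI(r)=((1))$.

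### 3.2. Constraint satisfaction

An ARE is an RE with a finite set of constraints
$$v_0=\alpha_0+\alpha_1v_1+\dots+\alpha_lv_l, \tag{1}$$
where the coefficients are rational and $\alpha_1,\dots,\alpha_l\neq0$. The *dependent* variable $v_0$ occurs nowhere else in the constraints. Variables that are not dependent are *independent*. The next definition formalizes Section 4.2 and Algorithm 1 of [2].

**Definition 3.1.** If $l=0$, a parse satisfies (1) when every instance of $v_0$ has value $\alpha_0$.

Otherwise, let $\omega$ be the deepest common proper ancestor of $v_0,\dots,v_l$ in the star tree. The *housing ancestor* $h_j$ of $v_j$ is the first node on the path from the father of $v_j$ to $\omega$ that has an instance containing two instances of $v_j$ with different values. If there is no such node, then $h_j=\omega$.

Within one cycle of $h_j$, all instances of $v_j$ have the same value. The *column* of $v_j$ lists this value for every cycle of $h_j$, from left to right, with $-1$ where there is no instance. The parse satisfies (1) if $v_0$ has no instance, or if

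(i) $SI(h_j)=SI(h_0)$ for all $j$, and

(ii) the columns satisfy (1) in every row in which the entry of $v_0$ is not $-1$.

The language of the ARE consists of the yields of the parses that satisfy all its constraints.

Two conventions must be noted. First, [2] requires a "strict instance equality" of housing ancestors but does not list the procedure that tests it. Condition (i) reads it as equality of the lists of values, without the auxiliary pointers. Second, cycles with empty yield are allowed, as the definition of AREs does not exclude them. Section 4 remains valid if they are forbidden, whereas Theorem 5.1 uses them.

**Lemma 3.1.** *If a parse satisfies a constraint, so does its mirror. Hence the RE underlying an ARE reflects the language of that ARE.*

*Proof.* Mirroring preserves the values of instances and the containments between them, and therefore the housing ancestors. By Lemma 2.1, it reverses every column, and it reverses every $SI(v)$ at both of its levels. Conditions (i) and (ii) are unaffected. □

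## 4. THE SIZE OF AREs DESCRIBING PATTERN LANGUAGES

A *pattern* $p$ is a string of letters and variables. Its language $L(p)$ is obtained by substituting a non-empty string for each variable, the same at all its occurrences. In the *erasing* language, the empty string may also be substituted. All results of this section hold for both versions.

### 4.1. A linear construction

As in [2], each occurrence of a variable receives its own expression for $\Sigma^*$, and the stars of the copies are equated. The saving comes from using $(a_1^*\cdots a_m^*)^*$.

**Theorem 4.1.** *The language of a pattern of length $n$ over $m$ letters is described by an ARE with width at most $nm$, at most $(3m+1)n$ stars and at most $(m+1)n$ constraints, each an equality of two variables.*

*Proof.* Keep the letters of the pattern, and treat each of its variables as follows, with fresh star variables. Replace the first occurrence by
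$$\big((a_1\lambda^{e_1})^{u_{11}}\cdots(a_m\lambda^{e_m})^{u_{1m}}\big)^{v_1}\,(\lambda^{d_1}+\dots+\lambda^{d_m}),$$
and the $i$-th occurrence, for $i\ge2$, by $(a_1^{u_{i1}}\cdots a_m^{u_{im}})^{v_i}$. Impose
$$v_i=v_1,\qquad u_{ij}=u_{1j},\qquad d_j=e_j\qquad(i\ge2,\ 1\le j\le m).$$

The first constraints give all the $v_i$ a common value $N$. We claim that $u_{ij}=u_{1j}$ then holds exactly when the two sequences of $N$ values coincide. This is trivial for $N=0$. Otherwise there are three cases.

- If both sequences are constant, both variables are housed at $r$, and the two constants are compared.
- If neither is constant, they are housed at $v_i$ and $v_1$. Condition (i) holds, and (ii) compares the sequences entry by entry.
- If exactly one is constant, then $N\ge2$, and (i) fails because $((1))\ne((N))$.

Thus all occurrences yield the same string. Some $d_j$ has an instance. Then so does $e_j$, since otherwise its column is $(-1)$ and (ii) fails. The common string therefore contains $a_j$ and is non-empty.

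Conversely, given a non-empty string, parse each copy with one letter per cycle of $v_i$. Choose a term $\lambda^{d_j}$ such that $a_j$ occurs in the string, and give all instances of the $d$ and $e$ variables the value $0$. Every constraint holds.

For the erasing language, omit the $d$ and $e$ variables and their subexpressions. □

A particular pattern may need far fewer letters, because one starred subexpression can serve several occurrences. The rest of this section finds patterns for which almost no such sharing is possible.

### 4.2. A rigid matching

Let $n=2k$. A perfect matching of $[n]$ is regarded as an involution $\mu$ without fixed points.

**Definition 4.1.** A pair $(\theta,\beta)$ is *compatible* with $\mu$ if:

1. $\theta$ is a separable permutation of $[n]$;
2. $\beta:[n]\to[n]$ is a map such that $\beta\circ\theta^{-1}$ is non-decreasing;
3. for each $i$, the map $\mu$ sends $\beta^{-1}(i)$ onto $\beta^{-1}(\mu(i))$, preserving the order of the $\theta$-values.

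**Lemma 4.1.** *For every even $n\ge2$ there is a matching $\mu$ such that, for every compatible pair, $\beta(j)\ne j$ holds for fewer than $48n/\log_2n$ indices $j$.*

*Proof.* Condition 3 gives $\beta\mu=\mu\beta$. So $\beta$ maps edges of $\mu$ to edges, and it fixes either both ends of an edge or neither. In the latter case, call the edge *moved*. Put $q=\lceil8n/\log_2n\rceil$. Call $\mu$ *bad* if some compatible pair moves at least $3q-2$ edges.

Fix a bad $\mu$ and such a pair. Form a graph whose vertices are the moved edges, linking $e$ to $\beta(e)$ whenever $\beta(e)$ is a different moved edge. No subgraph has more links than vertices. Hence each has a vertex of degree at most two, and the graph is 3-colourable. Choose $q$ pairwise unlinked moved edges, and let $U$ be the set of their ends.

We claim that $\mu$ is determined by $\theta$, $\beta$, $U$ and its restriction to $[n]\setminus U$. Let $j\in U$ lie on the edge $e$.

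- If $\beta(j)\in U$, then $\beta(e)=e$, because the chosen edges are unlinked. Since $e$ is moved, $\mu(j)=\beta(j)$.
- If $\beta(j)\notin U$, then $\mu(\beta(j))$ is known. By condition 3, $\mu(j)$ is the element of $\beta^{-1}(\mu(\beta(j)))$ whose $\theta$-rank equals that of $j$ in $\beta^{-1}(\beta(j))$.

There are at most $4^n$ non-decreasing maps on $[n]$, and at most $n^{k-q}$ matchings of $[n]\setminus U$. Since $n^q\ge256^n$, the number of bad matchings is at most
$$8^n\cdot4^n\cdot2^n\cdot n^{k-q}\le4^{-n}n^k.$$
The number of all matchings is
$$1\cdot3\cdots(n-1)\ge k!\ge(k/\mathrm e)^k>4^{-n}n^k.$$
So some $\mu$ is not bad. For it, every compatible pair moves at most $6(q-1)<48n/\log_2n$ indices. □

### 4.3. Strings whose parts can be recognized after mirroring

Fix $R$, its constant $D$ from Lemma 2.2, distinct letters $a,b$, and positive integers $C,T$. For $1\le c\le C$, a *cell of colour $c$* is a copy of
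$$Z_c=(ab^c)^T.$$
Let $w$ be a concatenation of cells, parsed by $R$, and let $w'$ and $\pi$ be as in Section 2.2. A *fragment* is a non-empty interval of $w'$ whose preimage under $\pi$ lies in a single cell. It inherits the colour of that cell. It is *heavy* if it contains more than $2DC$ letters $a$.

**Lemma 4.2.** *The string spelled by a heavy fragment is not spelled by any fragment of another colour, and is not a substring of any cell of another colour.*

*Proof.* Write $|u|_a$ for the number of letters $a$ in $u$, and put $\delta_c(u)=|u|_b-c|u|_a$. On prefixes of $Z_c$, this function takes values in $[-c,0]$. So $|\delta_c|\le C$ on substrings of $Z_c$. By Lemma 2.2(c), $|\delta_c|\le DC$ on fragments of colour $c$. If a string $u$ satisfies this last bound for two different colours $c,c'$, then
$$|u|_a\le|c-c'|\,|u|_a=|\delta_c(u)-\delta_{c'}(u)|\le2DC.\qquad\square$$

### 4.4. The lower bound

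**Theorem 4.2.** *For every even $n\ge2$ there is a pattern $p_n$ of length $n$, consisting only of variables, with the following property. Over any alphabet with at least two letters, every ARE describing $L(p_n)$ contains each letter more than $n-48n/\log_2n$ times.*

*Proof.* Take $\mu$ from Lemma 4.1. Let $p_n$ have $k=n/2$ variables, one for each edge of $\mu$, occurring at the two ends of that edge. By Lemma 3.1, it suffices to consider an RE $R$ that reflects $L(p_n)$. Fix a letter $a$, and choose $b\ne a$.

*The test string.* Put
$$K=3k+1,\qquad C=kK,\qquad B=2(n+nKD),\qquad T=2DCB+1.$$
Let $w$ result from substituting $Z_{(i-1)K+1}\cdots Z_{iK}$ for the $i$-th variable. It has $nK$ cells. Each colour belongs to exactly two cells, one in each occurrence of a variable.

Choose a parse of $w$ whose mirror yields $w'\in L(p_n)$. Write $w'=W_1\cdots W_n$ with $W_j=W_{\mu(j)}$, and call the $W_j$ *blocks*. Positions with the same offset in $W_j$ and $W_{\mu(j)}$ are *twins*.

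*Twins of equal colour.* Cut $w'$ at the ends of the blocks, and at the ends of the at most $nKD$ intervals that form the images of the cells. Then copy each cut inside a block $W_j$ to the same offset in $W_{\mu(j)}$. This divides $w'$ into at most $B$ fragments, paired into twins that spell equal strings.

Every cell has $T>2DCB$ letters $a$, so it gives rise to a heavy fragment. By Lemma 4.2, the twin fragment has the same colour. We can therefore choose in every cell a position $s$ carrying $a$ such that the twin of $\pi(s)$ is $\pi(s')$, with $s'$ in a cell of the same colour. Call the cell *closed* if $s'$ lies in that very cell.

*At most $3k$ cells are closed.* Otherwise, four closed cells have their pairs $\pi(s),\pi(s')$ in the same pair of blocks $W_j,W_{\mu(j)}$. Restrict $\pi$ to these eight positions. In the order of $w$, they form four consecutive pairs. In the order of $w'$, the two members of each pair have ranks $i$ and $i+4$ for some $i$.

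The restriction is separable. Its binary tree has a node with three or four leaves, namely a lowest node with at least three. These leaves form an interval among the eight positions, so they include a whole pair. Their image is an interval containing ranks $i$ and $i+4$, and thus has at least five elements. This is a contradiction.

*An increasing set of positions.* Since $K>3k$, the first occurrence of each variable contains a cell that is not closed. For that cell, $s'$ lies in the second occurrence of the same variable. We obtain positions $s_1<\dots<s_n$ carrying $a$, one in each variable occurrence, such that $\pi(s_j)$ and $\pi(s_{\mu(j)})$ are twins.

Let $\theta(j)$ be the rank of $\pi(s_j)$ among these $n$ images, and let $\beta(j)$ be the index of the block containing it. The pair $(\theta,\beta)$ is compatible with $\mu$. Condition 1 follows from Lemma 2.2(a), condition 2 holds because the blocks are consecutive, and condition 3 holds because twins have equal offsets.

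By Lemma 4.1, $\pi(s_j)$ lies in $W_j$ for more than $n-48n/\log_2n$ indices $j$. The map $\pi$ is increasing on the corresponding positions, and Lemma 2.2(b) gives the bound. The blocks were never assumed non-empty, so the proof also covers the erasing language. □

**Corollary 4.1.** *Let $W(n,m)$ be the least number such that every pattern of length at most $n$ over $m$ letters has an ARE of at most that width. Then, uniformly for $m\ge2$,*
$$\big(1-O(1/\log n)\big)\,nm\le W(n,m)\le nm.$$

*Proof.* Apply Theorem 4.1, and apply Theorem 4.2 to the largest even number not exceeding $n$. □

## 5. THE EXPRESSIVE POWER OF AREs

Under the two conventions of Section 3.2, Lemma 3.1 has a converse.

**Theorem 5.1.** *Let constraints be tested as in Definition 3.1, with empty cycles allowed. A language is described by an ARE of width at most $W$ if and only if it is r.e. and is reflected by an RE of width at most $W$.*

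The idea is to run a counter machine inside subexpressions that yield $\lambda$, and to let it dictate the parse of the reflecting RE. Condition (i) carries the necessary sequences of numbers from one subexpression to another.

### 5.1. Guards, ports and channels

Every copy of the following devices has fresh star variables.

A *guard* $\langle\ell\ge0\rangle$ is the expression $\lambda^d$ with the constraint $d=\ell$. Here $\ell$ is an integer affine form in independent variables that are brothers of $d$ and have an instance in every cycle in which $d$ has one. Brothers in a constraint are housed at their father. So a value for $d$ exists in a given cycle exactly when $\ell\ge0$ there. Two guards give an equality test $\langle\ell=\ell'\rangle$.

A *port* is the expression
$$[z]=\lambda^z\big((\lambda^x\lambda^y)^h\big)^g\qquad\text{with}\qquad g=1,\quad h=4z+3.$$
Each instance of $g$ contains a single instance of $h$. Hence $h$ and $z$ are housed at the father of $z$, and $h=4z+3$ is tested separately at each use of the port. The *sequence* of the port is the list of values of $z$, from left to right.

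A *channel* joins two ports $[z]$ and $[z']$ by the constraints $y=x'$ and $y'=x$.

The ARE to be built has the form
$$(P_1+P_2)^o\qquad\text{with}\qquad o=2, \tag{2}$$
and has the following properties.

- Every port belongs to exactly one channel, and every channel has one port in $P_1$ and one in $P_2$.
- Constraints between brothers force every star of $P_1$ that encloses a port to have values $\equiv0\pmod4$.
- Likewise, every star of $P_2$ that encloses a port has values $\equiv1\pmod4$.

**Lemma 5.1.** *Consider a parse by (2) satisfying all constraints other than those of the channels. If it satisfies the constraints of a channel, its two ports have equal sequences. Conversely, if they have equal sequences, the values of $x,y,x',y'$ can be chosen to satisfy these constraints.*

*Proof.* If neither port is used, there is nothing to prove. By symmetry, suppose that $[z]$ is used. Then $y$ has an instance, since $h\ge3$.

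For the constraint $y=x'$, the deepest common ancestor is $o$. The housing ancestor of $y$ is not $g$, since an instance of $g$ contains only one instance of $h$. It is therefore $h$, or $o$, or a star enclosing the port within its term $P_i$. The same applies to $x'$.

Both housing ancestors have instances, and by (i) their values agree. Modulo $4$, the values are $3$ for $h$ and $h'$, $2$ for $o$, and $0$ and $1$ for enclosing stars in $P_1$ and $P_2$, respectively. So the two ancestors are either $o,o$ or $h,h'$. The first case violates (ii), since a cycle of $o$ containing $y$ contains no instance of $x'$. In the second case $SI(h)=SI(h')$, and the sequences are equal.

Conversely, give $x$ and $y$ the value $j$ in the $j$-th cycle of each instance of $h$, and do the same in the other port. These variables are then housed at $h$ and $h'$. Both $SI(h)$ and $SI(h')$ consist of one singleton list $(4z+3)$ for each term $z$ of the common sequence. Conditions (i) and (ii) follow. □

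### 5.2. Proof of Theorem 5.1

The language of an ARE is r.e., since its parses can be enumerated and tested. Together with Lemma 3.1, this proves necessity. For sufficiency, let $L$ be r.e. and reflected by $R$.

*Encoding the parses.* Replace the operand $P$ of every star of $R$ by $P+\lambda$. This preserves the width, and permits adding empty cycles without changing the yield of a parse or of its mirror. Let $S$ be the set of parses $\tau$ in which all star values are multiples of $4$ and both $\tau$ and $\bar\tau$ yield strings of $L$. Then $S$ is r.e. and closed under mirroring, and its set of yields is $L$.

Number the stars and unions of $R$ from $1$ to $s$. For a parse whose star values are multiples of $4$, define its *code* as an $s$-tuple of sequences. The $i$-th sequence has one entry for each node of the $i$-th operator, from left to right. For a star, the entry is a quarter of the value. For a union, it is $0$ or $1$ according to the term chosen.

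The code determines the parse, by a depth-first traversal. By Lemma 2.1, reversing all its sequences gives the code of the mirror.

*The machine.* Counter machines simulate Turing machines [5]. Hence there is a nondeterministic counter machine $M$ with $s$ output sequences whose halting runs, from a fixed initial configuration, produce exactly the codes of $S$. It guesses a number encoding a tuple, verifies membership, and outputs the entries.

A configuration of $M$ is a vector in $\mathbb N^\kappa$ that includes the state number. An instruction may increment, decrement or test a counter, or append a counter to an output sequence. By inserting intermediate states, we may assume that every instruction changes the state.

*The term $P_1$.* Define $R^\#$ recursively. Leave letters, $\lambda$, $\emptyset$ and concatenations as they are, and put
$$(P^*)^\#=[z]\,(P^\#)^v\quad\text{with } v=4z,$$
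$$(P+Q)^\#=[z]\,\big(\langle z=0\rangle P^\#+\langle z=1\rangle Q^\#\big).$$
These $s$ ports belong to the *code* channels. When the constraints hold, their sequences form the code of the parse by $R$ that remains after the ports and guards are erased. Let
$$P_1=[z_{\rm link}]\,[z_{\rm start}]\;R^\#\;\lambda^{\nu}\Big(\lambda+\prod_{i=1}^{\kappa}[z_{{\rm out},i}]\,[z_{{\rm in},i}]\,\langle z_{{\rm out},i}=z_{{\rm in},i}\rangle\Big)^{t}$$
with $t=4\nu$. The product denotes concatenation, and the subscripts name the channels. The star $t$ makes the sequence of vectors on the *out* channels equal to that on the *in* channels.

*The term $P_2$.* Let
$$P_2=[z'_{\rm link}]\;\lambda^{\nu'}(\lambda+\mathit{Step})^{t'}\qquad\text{with}\qquad t'=4\nu'+1.$$
For each channel other than *link*, the expression $\mathit{Step}$ contains the second port of that channel in a factor
$$\lambda^\varphi\big(\langle\varphi=0\rangle+[z]\langle z=\varphi-1\rangle\big).$$
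Thus $\varphi=0$ means that the port is not used, and $\varphi\ge1$ means that it carries $\varphi-1$.

These factors are followed by a union of products of guards on the variables $\varphi$. The union admits exactly three kinds of steps, each using only the channels mentioned.

- An *initial* step carries $0$ on *start* and the initial configuration on *out*.
- A *transition* carries on *in* and *out* the configurations before and after an instruction. For an output instruction, it also carries the output on the corresponding code channel.
- A *final* step carries a halting configuration on *in*.

Each case, for each instruction, is a conjunction of linear equations and inequalities. So the required guards exist.

The resulting ARE (2) has the properties assumed in Lemma 5.1. Each dependent variable occurs in just one constraint, and the width equals that of $R$.

*Every accepted string is in $L$.* By Lemma 5.1 for *link*, the terms $P_1$ and $P_2$ are used equally often, hence once each. By *start*, there is exactly one initial step. The sequences on *in* and *out* are equal, so there is also exactly one final step.

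Number the steps $1,\dots,N$ from left to right. Let $i_0$ be the initial step and $i_1$ the final one. Let
$$\psi:[N]\setminus\{i_1\}\to[N]\setminus\{i_0\}$$
be the increasing bijection. The configuration on *out* at step $j$ equals that on *in* at step $\psi(j)$.

A step outside the interval between $i_0$ and $i_1$ would be a transition fixed by $\psi$. This is impossible, because every instruction changes the state. Hence $\{i_0,i_1\}=\{1,N\}$. If $i_0=1$, then $\psi(j)=j+1$, and the steps form a halting run of $M$. If $i_0=N$, then $\psi(j)=j-1$, and they form a halting run read from right to left.

The code of the parse by $R$ is therefore that of a member of $S$ or of its mirror. In either case the parse belongs to $S$, and its yield is in $L$.

*Every string of $L$ is accepted.* Choose a parse in $S$ with this yield, and a run of $M$ producing its code. Follow the parse in $R^\#$, follow the run in $P_2$, and list its configurations in the cycles of $t$. Add empty cycles to give $t$ and $t'$ the required residues, and let *link* and *start* carry $0$. The ports of every channel have equal sequences, so Lemma 5.1 completes the parse. □

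### 5.3. Consequences

**Corollary 5.1.** *Assume the conventions of Theorem 5.1. Let $p$ be a pattern of length $n$ with $k$ variables. Let $Q\subseteq(\Sigma^*)^k$ be r.e. and closed under reversing all components simultaneously. Then the strings obtained from $p$ by the substitutions in $Q$ form the language of an ARE of width at most $nm$. In particular, every r.e. language closed under reversal has an ARE of width at most $m$.*

*Proof.* Replace each variable occurrence by $(a_1+\dots+a_m)^*$. Mirroring reverses every substituted string, so this RE reflects the language. For the last assertion, take $p=x$. □

Under the same conventions, the non-linear constraints proposed in the conclusions of [2] add no languages, if they are understood as computable predicates replacing the equation in (ii). Indeed, Lemma 3.1 and recursive enumerability both persist.

Corollary 5.1 covers every unary r.e. language, including undecidable ones. In particular, it covers $\{a^{2^i}:i\ge1\}$ and $\{a^i:i\text{ prime}\}$. These are the examples offered in [2] for its Theorem 3.1, which states that some context-sensitive language has no ARE. They fail under the present reading of the definition, but the statement itself remains true.

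**Theorem 5.2.** *The context-sensitive language*
$$L_0=\{(ab)^T(ab^2)^T\cdots(ab^C)^T:\ C,T\ge1\}$$
*is reflected by no RE, and hence is described by no ARE.*

*Proof.* The language is recognizable in linear space, so it is context-sensitive. Suppose that $R$ reflects it. Take $C$ larger than the width of $R$, take $T>2DC(C+CD)$, and let $w=Z_1\cdots Z_C$. Choose a parse of $w$ whose mirror yields $w'\in L_0$. The numbers of letters $a$ and $b$, namely $CT$ and $CT(C+1)/2$, determine $C$ and $T$. So $w'=w$.

Cut $w'$ at the ends of its own cells and of the intervals forming the images of the cells of $w$. This gives at most $C+CD$ fragments, so every colour $c$ has a heavy one. By Lemma 4.2, it lies in the $c$-th cell of $w'$. Choosing a letter $a$ in each of these fragments gives $C$ positions of $w$ on which $\pi$ is increasing. This contradicts Lemma 2.2(b). □

## 6. CONCLUSIONS

The exponential cost in Theorem 3.2 of [2] is not inherent in AREs. One occurrence of each letter per variable occurrence suffices, and for some patterns only a vanishing fraction of these can be saved. The lower bound uses nothing about the constraints except Lemma 3.1. It therefore applies to every acceptance condition on parses that is invariant under mirroring.

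Three limitations should be mentioned. The hard patterns are obtained by counting, and the bound of Theorem 4.2 is informative only for very large $n$. The REs constructed here are in general ambiguous, as are those used for patterns in [2], so the efficient recognition method for unambiguous REs does not apply to them. Finally, the sufficiency in Theorem 5.1 uses empty cycles and condition (i) as stated. It is not claimed for a stricter test of housing ancestors, and it controls the width but not the number of stars.

To our knowledge, the exponential construction of [2] was the best published bound for pattern languages in AREs. The closest related formalism is that of synchronized regular expressions [6]. Grätz [7] extends these with synchronized unions and nested synchronized stars, and translates backreferences by copying labelled subexpressions. This gives descriptions of patterns of size $O(nm)$ in that formalism, in the same spirit as Theorem 4.1. The check of a computation through two equal sequences offset by one step, used in Section 5.2, is borrowed from the usual undecidability proof for Post's correspondence problem [8]. We know of no earlier counterpart of the lower bound or of the mirror characterization.
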